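# Panprediction for Coalitions: Optimal Predictions for Any Mixture of Tasks and Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A panpredictor is a forecast that serves every decision maker who cares about one loss on one group. When groups overlap, several decision makers may have to agree on one action for the same individual. We ask whether a forecast can serve every such *coalition*, meaning every weighted mixture of loss–group pairs. Mixing only losses or only groups costs nothing. We show that mixing both does, and determine the cost up to logarithmic factors.

With $K$ actions, groups of dimension $d_G=\Omega(\log(1/\varepsilon))$ and hypotheses of dimension $d_H$, randomized predictors need $\tilde\Theta(d_H/\varepsilon^2+d_G/\varepsilon^4)$ samples. For deterministic predictors, the second term is multiplied by $\min\{K,1/\varepsilon\}$. Thus the $1/\varepsilon$ gap between deterministic and randomized predictors, which can be closed for ordinary panprediction, is unavoidable for coalitions. Our deterministic learner breaks near-ties by deliberately overfitting, and we prove that every optimal deterministic learner must overfit.

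## 1 Introduction

Suppose a hospital forecasts each patient's risk of a complication. A cardiologist, responsible for heart patients, mostly fears missed cases. A nephrologist, responsible for kidney patients, mostly fears unnecessary treatment. The panpredictors of Balakrishnan, Haghtalab, Hsu, Lee and Zhao [1] let either doctor, acting alone, use the forecast to compete with the best model in a benchmark class.

However, a patient with both conditions receives only one treatment. The hospital must weigh the objectives of the doctors concerned, and the weights may be negotiated long after the forecast is trained.

> *Can one predictor serve every weighted coalition of downstream decision makers? How many samples does it take?*

This question needs both ingredients of panprediction. A mixture of losses on one group is just another loss. A mixture of groups under one loss leaves the best action unchanged. When both vary, the decision threshold depends on the individual, and even exact step calibration, the sufficient condition of [1], can fail (Example 2.3).

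**Theorem 1.1.** *Let $K\in\{2,3,\dots,\infty\}$ be the number of actions and let $K_\varepsilon=\min\{K,1/\varepsilon\}$. For bounded variation losses, the worst-case sample complexity of coalition panprediction is*
$$\tilde\Theta\Big(\frac{d_H}{\varepsilon^2}+\frac{d_G}{\varepsilon^4}\Big)\ \text{ (randomized)},\qquad \tilde\Theta\Big(\frac{d_H}{\varepsilon^2}+\frac{K_\varepsilon\, d_G}{\varepsilon^4}\Big)\ \text{ (deterministic)}.$$
*The upper bounds hold for all classes. The lower bounds hold when $d_G\ge C\log(1/\varepsilon)$ for a universal constant $C$.*

The dependence on $\varepsilon$ compares with ordinary panprediction as follows.

| Downstream users | Randomized | Deterministic |
|---|---|---|
| Individual decision makers [1, 2] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Coalitions, actions in $\{0,1\}$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| Coalitions, actions in $[0,1]$ | $\varepsilon^{-4}$ | $\varepsilon^{-5}$ |

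One sample of size $O((d_G+d_H)/\varepsilon^2)$ already lets every coalition train its own model (Remark 3.2). The additional samples are the price of serving them all through one forecast.

Determinism is costly because a coalition can exploit near-ties, shifting its weights slightly so that they all break the wrong way. We offset this by nudging the forecast at each training point toward its observed label. The gain from the nudge controls the variance that a coalition can exploit, and the two effects cancel.

### 1.1 Related Works

**Omniprediction and panprediction.** Omniprediction was introduced in [4]. We use the Loss OI argument of [5] and the threshold representation of bounded variation losses from [6]. The authors of [1] asked whether deterministic panpredictors need a factor $1/\varepsilon$ more samples than randomized ones. Noarov and Roth [2] showed that they do not. We borrow their idea of confining scores to confidence intervals before fixing random seeds. Lu, Noarov and Roth [3] separated deterministic from randomized *calibrated multiaccuracy*, at rates $\varepsilon^{-8/3}$ and $\varepsilon^{-5/2}$. Like them, we train a score against tests that anticipate a later perturbation. Our separation concerns loss minimization and imposes no calibration requirement.

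**Context-dependent losses.** Omniprediction with losses that depend on the individual is studied in [7, 8], and with constraints on disjoint groups in [9]. Closest to our setting, Globus-Harris et al. [10] post-process a predictor under fairness constraints on overlapping groups. Their Lagrangians are scaled coalition objectives. They require calibration against thresholds of weighted sums of groups, with sample complexity polynomial in $|\mathcal G|$. Our bounds are logarithmic in $|\mathcal G|$, although we do not enforce constraints.

**Smoothing and memorization.** Tang et al. [11] obtain dimension-free decision calibration by smoothing the best response. Adding noise to a forecast to help decision makers appears in [12, 13]. Our deterministic result keeps responses exact and has no randomness at prediction time. Feldman [19] showed that memorization can be necessary for a different reason, namely long-tailed data.

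## 2 Models and Preliminaries

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mu$ and conditional mean $\eta(x)$. We take $\mathcal X$ countable, and no bound depends on its size. The action space $\hat{\mathcal Y}$ is either a $K$-point subset of $[0,1]$ or, when $K=\infty$, the whole interval. We write $\mathrm{clip}_I$ for projection onto an interval $I$, omitting $I=[0,1]$.

**Assumption 1.** Losses lie in $\mathcal L_{\rm BV}$, the set of $\ell:\hat{\mathcal Y}\times\{0,1\}\to[-1,1]$ such that each $\ell(\cdot,y)$ has total variation at most $1$.

**Assumption 2.** The groups $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d_G$. The sets $\{x:h(x)\le w\}$, for $h\in\mathcal H\subseteq\hat{\mathcal Y}^{\mathcal X}$ and $w\in\mathbb R$, have VC dimension at most $d_H$. Here $d_G,d_H\ge1$.

### 2.1 Coalition Panprediction

A *coalition* $c$ is a finitely supported distribution on $\mathcal L_{\rm BV}\times\mathcal G$. Its loss and risk are
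$$\ell_c(x,a,y)=\mathbb E_{(\ell,g)\sim c}[g(x)\ell(a,y)],\qquad \mathcal R_c(h)=\mathbb E_D[\ell_c(x,h(x),y)].$$
Extend $\ell_c$ affinely to $y\in[0,1]$. A *best response* is a map $k_c$ with $k_c(x,z)\in\arg\min_a\ell_c(x,a,z)$. As in [1], we consider only objectives whose minima are attained.

**Definition 2.1 (Coalition Panprediction).** A deterministic predictor $p:\mathcal X\to[0,1]$ is an *$\varepsilon$-coalition panpredictor* if, for every coalition $c$, best response $k_c$ and $h\in\mathcal H$,
$$\mathcal R_c\big(k_c(\cdot,p(\cdot))\big)-\mathcal R_c(h)\le\varepsilon.$$
We call the left side the *regret*. For a randomized predictor, the regret is averaged over the draw of $p$. In both cases, training may use randomness.

**Remark 2.2 (Conditional Guarantees).** Let $P_g=\mu(g=1)$ and $\gamma=\inf_gP_g$. Error $\varepsilon\sqrt\gamma$ above implies the conditional error $\varepsilon/\sqrt{P_g}$ required in [1], where $\gamma$ is treated as a constant. Our lower bounds have $\gamma\ge1/4$. Our algorithms need no knowledge of group sizes.

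### 2.2 Step Calibration Does Not Suffice

Exact step calibration means that $y-p(x)$ has mean zero on every set $\{p\le v,\ h\le w,\ g=1\}$.

**Example 2.3.** Let $x$ be uniform on $\{0,1\}^2$ and $y=x_1\oplus x_2$. Take the groups $x_1,x_2$, binary actions and constant hypotheses. Then $p\equiv1/2$ is exactly step calibrated. Give equal weight to the loss $a(0.3-y)$ on the first group and $a(0.6-y)$ on the second. This coalition chooses $a=1$ at $(1,0)$ and $(1,1)$, but not at $(0,1)$. Its regret to $h\equiv1$ is $1/20$.

### 2.3 Conventions for the Upper Bounds

Set $n=\lceil d_H/\varepsilon^2+d_G/\varepsilon^4\rceil$ in the randomized case and $n=\lceil d_H/\varepsilon^2+K_\varepsilon d_G/\varepsilon^4\rceil$ in the deterministic case. For failure probability $\delta$, let $L=\lceil10\log(n/\delta)\rceil$. We write $A\lesssim B$ for $A\le L^CB$, where $C$ is a universal constant.

We will achieve regret $\lesssim\varepsilon$ from $\lesssim n$ samples. Dividing $\varepsilon$ by a polylogarithmic factor then gives the stated theorems. We may assume $L\ge10$ and $\varepsilon L\le1/4$, since regret never exceeds $2$.

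Finally, let $\tau_i=2^{-i}$, and let $m$ be the least integer with $\tau_m\le\varepsilon^2/K_\varepsilon$. Then $\tau_m\ge\varepsilon^2/(2K_\varepsilon)\ge\varepsilon^3/2$ and $m\lesssim1$.

## 3 Reducing Coalition Panprediction to Slopes of Value Functions

Best responses can change abruptly with the coalition, but their values cannot. We therefore express regret through values.

### 3.1 Loss Outcome Indistinguishability

**Lemma 3.1.** *For each coalition $c$, there is a random tuple $(g,A,\sigma,y_0)$, with $g\in\mathcal G$, $A\subseteq\hat{\mathcal Y}$ upward closed, $\sigma\in\{\pm1\}$ and $y_0\in\{0,1\}$, such that for $y\in\{0,1\}$,*
$$\ell_c(x,a,y)=6\,\mathbb E\big[\sigma g(x)\mathbf 1[a\in A]\mathbf 1[y=y_0]\big].$$

*Proof.* Draw $(\ell,g)\sim c$ and a uniform $y_0$. By the Jordan decomposition, $\ell(\cdot,y_0)$ is a signed sum of three nondecreasing $[0,1]$-valued functions, one of them constant. Choose one uniformly. Let $\sigma$ be its sign, and let $A$ be the set where it exceeds a uniform level in $[0,1]$. ∎

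Let $\mathcal B$ be the class of functions $g(x)\mathbf 1[h(x)\in A]$ with $g\in\mathcal G$, $h\in\mathcal H$ and $A$ upward closed. By Sauer's lemma, its VC dimension is $O(d_G+d_H)$.

**Remark 3.2.** By Lemma 3.1 and uniform convergence for VC classes, $O((d_G+d_H+\log(1/\delta))/\varepsilon^2)$ samples estimate $\mathcal R_c(h)$ to within $\varepsilon$ for all $c$ and $h$ at once.

The *value function* of $c$ at $x$ is $U_x(z)=\inf_a\ell_c(x,a,z)$ for $z\in[0,1]$. Extend it to $\mathbb R$ by
$$U_x(z)=U_x(\mathrm{clip}\,z)-6\,\mathrm{dist}(z,[0,1]).\tag{1}$$
Call $V:\mathbb R\to\mathbb R$ *admissible* if it is concave and $6$-Lipschitz and, when $K<\infty$, piecewise linear with at most $K+1$ kinks. Each $U_x$ is admissible. We write $V'$ for the right derivative and put $\Delta\ell_c(x,a)=\ell_c(x,a,1)-\ell_c(x,a,0)$.

**Lemma 3.3.** *Let $p,q$ be predictors, possibly jointly randomized, and let $r=\eta-q$. Then $u(x)=\Delta\ell_c(x,k_c(x,p(x)))$ is a supergradient of $U_x$ at $p(x)$, and the regret of $p$ is at most*
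$$\mathbb E[ru]+6\sup_{\phi\in\mathcal B}|\mathbb E[r\phi]|+4\,\mathbb E|p-q|.$$

*Proof.* The best response's loss is a line of slope $u\in[-2,2]$ that lies above $U_x$ and touches it at $p(x)$. This proves the first claim. The response is at least as good as $h(x)$ under $p(x)$, so its excess loss under $\eta(x)$ is at most $(\eta-p)(u-\Delta\ell_c(x,h(x)))$. Replacing $\eta-p$ by $r$ costs $4|p-q|$. By Lemma 3.1, $\Delta\ell_c(x,h(x))/6$ is a mixture of functions in $\pm\mathcal B$. ∎

### 3.2 Approximating Values and Slopes

The next lemma uses Maurey's sampling argument [15]. Its proof and that of Lemma 3.6 are in Appendix A.

**Lemma 3.4.** *Let $\mathcal G'\subseteq\mathcal G$ be an $\varepsilon^4$-cover of $\mathcal G$ in $L_1(\mu)$ with $\log|\mathcal G'|\lesssim d_G$. From $\mathcal G'$ one can construct finite families $\mathcal V_0,\dots,\mathcal V_m$ of maps $x\mapsto V_x$, with each $V_x$ admissible, such that:*

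1. *$\log|\mathcal V_i|\lesssim d_G/\tau_i^2$, and $\mathcal V_0$ contains only $V^0_x(z)=-6\,\mathrm{dist}(z,[0,1])$.*
2. *For every coalition there are $V^i\in\mathcal V_i$ and a set $\mathcal E$ with $\mu(\mathcal E)\le5\varepsilon$, such that $\|U_x-V_x^i\|_\infty\le\tau_i$ for all $i$ and all $x\notin\mathcal E$.*

To pass from values to slopes, we perturb the forecast. Given a score $q\in[0,1]$, let
$$\bar q=\varepsilon L+(1-2\varepsilon L)q,\qquad Z=\bar q+\varepsilon s\xi,\tag{2}$$
where $\xi\sim\mathrm{Exp}(1)$ and $s$ is an independent sign with mean $\beta$. If $\xi\le L$, then $Z\in[0,1]$ and $|Z-q|\le2\varepsilon L$.

For admissible $V$, put $A_\pm=\mathbb EV(\bar q\pm\varepsilon\xi)$. Define its *smoothed slope* and *local curvature* by
$$\mathsf SV(q)=\frac{A_+-A_-}{2\varepsilon},\qquad \mathsf CV(q)=\frac{2V(\bar q)-A_+-A_-}{2\varepsilon}.$$

**Lemma 3.5.** *We have $\mathbb EV'(Z)=\mathsf SV(q)-\beta\,\mathsf CV(q)$. With $\nu$ the measure $-V''$,*
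$$\mathsf CV(q)=\tfrac12\int e^{-|z-\bar q|/\varepsilon}\,\nu(dz)\in[0,6].$$
*Moreover, $\mathsf SV$ is continuous and $|\mathsf SV|\le6$. If $\|U-V\|_\infty\le\tau$, then $|\mathsf SU-\mathsf SV|\le\tau/\varepsilon$ and $|\mathsf CU-\mathsf CV|\le2\tau/\varepsilon$.*

*Proof.* Integration by parts gives $\mathbb EV'(\bar q\pm\varepsilon\xi)=\pm(A_\pm-V(\bar q))/\varepsilon$, which proves the first identity. It also gives $2\,\mathsf CV(q)=\mathbb E\,\nu((\bar q-\varepsilon\xi,\bar q+\varepsilon\xi])$, and Fubini yields the second. The rest follows from the definitions and $|V'|\le6$. ∎

A deterministic predictor cannot average over $Z$, so we also need pointwise control. Define the *bracket*
$$B(V,\tau,z)=\{u\in[-6,6]:V(z+t)\le V(z)+ut+2\tau\text{ for all }|t|\le\varepsilon\}.$$
This closed interval contains every supergradient at $z$ of every admissible $U$ with $\|U-V\|_\infty\le\tau$.

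**Lemma 3.6.** *For $\tau_m\le\tau\le1$ and any $\beta$, the length $W$ of $B(V,\tau,Z)$ satisfies*
$$\mathbb EW\lesssim\varepsilon+\frac{K_\varepsilon\tau}{\varepsilon},\qquad \mathbb EW^2\lesssim\frac{\tau^2}{\varepsilon^2}+\frac\tau\varepsilon\,\mathsf CV(q).$$

## 4 Coalition Panprediction Algorithms via Multi-objective Learning

Both algorithms first learn a score whose residuals have little positive correlation with any smoothed slope. They differ in how they perturb it.

### 4.1 Learning the Score

**Algorithm 1 (Score).** Each step that uses data takes a fresh sample.

1. Construct an $\varepsilon^4$-cover $\mathcal G'$ of $\mathcal G$, an $\varepsilon$-cover $\mathcal B'$ of $\mathcal B$, and the families $\mathcal V_i$.
2. Draw $n$ examples. Let $n_x$ be the count of $x$ and $\hat\eta_x$ its mean label, taken to be $1/2$ if $n_x=0$. Set
$$\rho_x=\sqrt{L/(L+n_x)},\qquad I_x=[\hat\eta_x-2\rho_x,\hat\eta_x+2\rho_x]\cap[0,1].$$
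3. Form the tests $f=\pm\phi$ for $\phi\in\mathcal B'$, with complexity $\Lambda_f=L+\log(2|\mathcal B'|)$. For $1\le i\le m$, $V\in\mathcal V_i$ and $\tilde V\in\mathcal V_{i-1}$, add the test
$$f(x,q)=\mathrm{clip}_{[-1,1]}\Big(\frac{\varepsilon}{3\tau_i}\big(\mathsf SV_x(q)-\mathsf S\tilde V_x(q)\big)\Big),\qquad\Lambda_f=L+\log(|\mathcal V_i||\mathcal V_{i-1}|).$$
Initialize $w_f=e^{-\Lambda_f}$ and $\theta_f=\min\{1/2,\sqrt{\Lambda_f/n}\}$.
4. For $t=1,\dots,n$:
   - Let $F_t=\sum_fw_f\theta_ff$, and let $q_t(x)$ be a zero of $F_t(x,\cdot)$ in $I_x$. If there is none, take the right endpoint when $F_t(x,\cdot)$ is positive and the left endpoint when it is negative.
   - Draw $(x_t,y_t)$ and multiply each $w_f$ by $1+\theta_f(y_t-q_t(x_t))f(x_t,q_t(x_t))$.

Step 4 is defensive forecasting [14], combined with the interval hints of [2]. The following guarantee is proved in Appendix B.

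**Lemma 4.1.** *Algorithm 1 uses $\lesssim n$ samples. With probability at least $1-\delta/2$, the covers are valid, $\log|\mathcal G'|\lesssim d_G$, $\log|\mathcal B'|\lesssim d_G+d_H$, and the following hold. For every $t$ and every $x$ in the support of $\mu$,*
$$|\eta(x)-q_t(x)|\le4\rho_x,\qquad n\mu_x\rho_x^2\le8L.\tag{3}$$
*For $x\sim\mu$, uniform $t$, $q=q_t(x)$ and $r=\eta(x)-q$, every coalition and every $\phi\in\mathcal B$ satisfy*
$$\mathbb E[r\,\mathsf SU_x(q)]\lesssim\varepsilon,\qquad|\mathbb E[r\phi]|\lesssim\varepsilon.\tag{4}$$

### 4.2 Randomized Coalition Panprediction

**Theorem 4.2.** *With $\tilde O(d_H/\varepsilon^2+d_G/\varepsilon^4)$ samples, one can learn a randomized $\varepsilon$-coalition panpredictor with probability $1-\delta$.*

*Proof.* Draw a uniform $t$ and output $p=\mathrm{clip}\,Z$, where $Z$ is given by (2) with $q=q_t(x)$ and a fair sign. Since $Z$ has a density, $u=U_x'(Z)$ almost surely on the event $\xi\le L$. Lemma 3.5 gives $\mathbb E[ru]\le\mathbb E[r\,\mathsf SU_x(q)]+12e^{-L}$. Also $\mathbb E|p-q|\lesssim\varepsilon$. Now apply (4) and Lemma 3.3. ∎

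### 4.3 Deterministic Coalition Panprediction

We fix the perturbation separately at each point, and tilt its sign toward fresh labels.

**Algorithm 2 (Deterministic Predictor).**

1. Run Algorithm 1. Draw a fresh sample $(x_j,y_j)$ of size $\mathrm{Poisson}(n)$, aborting if this exceeds $2n$.
2. Independently for each $x$, draw a uniform $t_x\in[n]$ and $\xi_x\sim\mathrm{Exp}(1)$. Set $q(x)=q_{t_x}(x)$.
3. Independently for each $x$, draw a sign $s_x$ with mean $\mathrm{clip}_{[-1,1]}(T_x)$, where
$$T_x=\frac{\rho_x}{64L}\sum_{j:x_j=x}(y_j-q(x)).$$
4. Return the fixed function $p(x)=\mathrm{clip}\,Z_x$, where $Z_x=\bar q(x)+\varepsilon s_x\xi_x$.

**Theorem 4.3.** *With $\tilde O(d_H/\varepsilon^2+K_\varepsilon d_G/\varepsilon^4)$ samples, Algorithm 2 returns a deterministic $\varepsilon$-coalition panpredictor with probability $1-\delta$.*

We show that the tilt earns each coalition a gain $\Gamma_c$ (Lemma 4.4), while the fluctuation it can exploit is $\lesssim\varepsilon+\sqrt{\varepsilon\Gamma_c}$ (Lemma 4.5).

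Condition on a successful run of Algorithm 1. Below, $\mathbb E$ refers to the remaining training randomness, without the abort. By Poisson splitting, this randomness is independent across points $x$. Write
$$r_x=\eta(x)-q(x),\qquad\kappa_x=\frac{n\mu_x\rho_xr_x^2}{64L},\qquad\Gamma_c=\sum_x\mu_x\,\mathbb E\big[\kappa_x\,\mathsf CU_x(q(x))\big]\ge0.$$
By (3), $\kappa_x\le1/2$ and
$$\sum_x\mu_x^2\rho_x^2\le8L/n.\tag{5}$$

**Lemma 4.4.** *For every coalition, $\ \sum_x\mu_x\mathbb E[r_xU_x'(Z_x)]+\Gamma_c\lesssim\varepsilon$.*

*Proof.* Given $t_x$, the variable $T_x$ is compound Poisson with mean $n\mu_x\rho_xr_x/(64L)$. By (3), this mean is at most $1/2$ in absolute value and the variance is at most $1/(512L)$. Its jumps have size at most $1/(64L)$. Bernstein's inequality gives $\Pr(|T_x|>1\mid t_x)\le2e^{-27L}$.

By Cauchy–Schwarz, clipping changes the mean by at most $e^{-L}$. Hence $r_x\mathbb E[s_x\mid t_x]\ge\kappa_x-e^{-L}$, and Lemma 3.5 gives
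$$\mathbb E[r_xU_x'(Z_x)\mid t_x]\le r_x\,\mathsf SU_x(q(x))-\kappa_x\,\mathsf CU_x(q(x))+6e^{-L}.$$
Average over $t_x$ and $x$, and apply (4). ∎

**Lemma 4.5.** *With probability at least $1-\delta/4$, simultaneously for all coalitions and best responses,*
$$\sum_x\mu_xr_xu(x)-\sum_x\mu_x\mathbb E[r_xU_x'(Z_x)]\lesssim\varepsilon+\sqrt{\varepsilon\Gamma_c}.$$

*Proof.* We use a one-sided form of chaining with brackets [16].

*Step 1: nested intervals.* Let $m_x\le m$ be the least $i\ge0$ with $\tau_i\rho_x\le\tau_m$. Given any sequence $V^i\in\mathcal V_i$, let $B_x^i=B(V_x^i,\tau_i,Z_x)$ have length $W_x^i$. Set $Q_x^0=B_x^0$, which equals $[-6,6]$ because $12\varepsilon\le2$. For $1\le i\le m_x$, let $Q_x^i$ be the projection of $B_x^i$ onto $Q_x^{i-1}$. For $i>m_x$, let $Q_x^i=Q_x^{i-1}$.

These intervals are nested. For $i\le m_x$, the interval $Q_x^i$ contains $\bigcap_{j\le i}B_x^j$ and has length at most $W_x^i$. Define
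$$\bar u_x^i=\max_{u\in Q_x^i}r_xu,\qquad Y_x^i=\mu_x(\bar u_x^{i-1}-\bar u_x^i),\qquad\sigma_i^2=\sum_x\mathbb E(Y_x^i)^2.$$
The variable $Y_x^i$ depends on the sequence only through $V^0,\dots,V^i$, and
$$0\le Y_x^i\le\mu_x|r_x|W_x^{i-1}\mathbf 1[i\le m_x].\tag{6}$$

*Step 2: concentration.* For $Y\ge0$ and $\theta\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ gives $\mathbb Ee^{\theta(\mathbb EY-Y)}\le e^{\theta^2\mathbb EY^2/2}$, as in [17]. Therefore $\sum_x(\mathbb EY_x^i-Y_x^i)\le\sigma_i\sqrt{2\Lambda}$ with probability at least $1-e^{-\Lambda}$. Take
$$\Lambda=L+\sum_{j\le i}\log|\mathcal V_j|\lesssim d_G/\tau_i^2,$$
and apply a union bound over $i$ and $V^0,\dots,V^i$. The initial term $\bar u_x^0=6|r_x|$ is controlled by Hoeffding's inequality, (3) and (5). Outside an event of probability $(m+1)e^{-L}$, every sequence thus satisfies
$$\sum_x\mu_x(\bar u_x^m-\mathbb E\bar u_x^m)\lesssim\varepsilon+\sum_{i=1}^m\frac{\sigma_i\sqrt{d_G}}{\tau_i}.\tag{7}$$
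By Markov's inequality, we also have $\mu\{x:\xi_x>L\}\le\varepsilon$, except with probability $e^{-L}/\varepsilon$. These failure probabilities sum to at most $\delta/4$.

*Step 3: the gain controls the variance.* Fix a coalition, and take its sequence $V^i$ and set $\mathcal E$ from Lemma 3.4. By Lemma 3.5,
$$\mathsf CV_x^{i-1}\le\mathsf CU_x+4\tau_i/\varepsilon+6\cdot\mathbf 1[x\in\mathcal E].$$
Apply (6) and Lemma 3.6, conditionally on $t_x$, to get
$$\sigma_i^2\lesssim\sum_{x:\,m_x\ge i}\mu_x^2\,\mathbb E\Big[r_x^2\Big(\frac{\tau_i^2}{\varepsilon^2}+\frac{\tau_i}{\varepsilon}\big(\mathsf CU_x(q(x))+\mathbf 1[x\in\mathcal E]\big)\Big)\Big].$$
For the first term, use (3) and (5). For the second, $m_x\ge i$ implies $1/\rho_x<2\tau_i/\tau_m$, so
$$\mu_xr_x^2=\frac{64L\kappa_x}{n\rho_x}\lesssim\frac{\kappa_x\tau_i}{n\tau_m}.$$
Since $n\ge K_\varepsilon d_G/\varepsilon^4$ and $\tau_m\ge\varepsilon^2/(2K_\varepsilon)$, we obtain
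$$\frac{d_G\sigma_i^2}{\tau_i^2}\lesssim\frac{d_G}{n}\Big(\frac1{\varepsilon^2}+\frac{\Gamma_c+\varepsilon}{\varepsilon\tau_m}\Big)\lesssim\varepsilon^2+\varepsilon\Gamma_c.$$
The right side of (7) is therefore $\lesssim\varepsilon+\sqrt{\varepsilon\Gamma_c}$.

*Step 4: returning to slopes.* For $x\notin\mathcal E$, every supergradient of $U_x$ at $Z_x$ lies in $Q_x^m$. Hence
$$\bar u_x^m\le r_xU_x'(Z_x)+|r_x|W_x^{m_x}.$$
By Lemma 3.6, the last term has expectation $\lesssim\varepsilon+K_\varepsilon\rho_x\tau_{m_x}/\varepsilon\le2\varepsilon$. If also $\xi_x\le L$, then $p(x)=Z_x$, so $r_xu(x)\le\bar u_x^m$. The excluded points have mass at most $6\varepsilon$, and all terms are bounded by constants. Combining these facts with (7) proves the lemma. ∎

*Proof of Theorem 4.3.* By the two lemmas, every coalition satisfies
$$\sum_x\mu_xr_xu(x)\le-\Gamma_c+L^C\big(\varepsilon+\sqrt{\varepsilon\Gamma_c}\big)\le(L^C+L^{2C})\varepsilon.$$
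Next, apply Hoeffding's inequality with (3), (5) and a union bound over $\mathcal B'$. With probability $1-e^{-L}$, each sum $\sum_x\mu_xr_x\phi(x)$ with $\phi\in\mathcal B'$ differs from its mean by $\lesssim\sqrt{(d_G+d_H)/n}\le\varepsilon$. By (4) and the covering property, these sums are $\lesssim\varepsilon$ in absolute value for all $\phi\in\mathcal B$.

On the event of Step 2, $\sum_x\mu_x|p(x)-q(x)|\le2\varepsilon L+\varepsilon$. The abort has probability at most $e^{-n/3}\le e^{-L}$. Lemma 3.3 completes the proof. ∎

## 5 Matching Lower Bounds

One group with the zero-one loss already contains agnostic learning, which needs $\Omega(d_H/\varepsilon^2)$ samples [20]. It remains to match the terms involving $d_G$. Throughout this section, $\varepsilon$ is below a small universal constant, $d_G\ge C\log(1/\varepsilon)$, and learners must succeed with probability $2/3$.

### 5.1 A Hard Family of Groups

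The next lemma is a variant of a known inclusion for random polytopes [18]. Appendix C gives a direct proof.

**Lemma 5.1.** *For $d\ge1$ and $M\ge384$, there is a symmetric set $\Xi\subseteq\{\pm1\}^M$ such that $\log|\Xi|=O(d+\log M)$, every $\chi\in\Xi$ has $|\sum_x\chi_x|\le M/2$, and*
$$\mathrm{conv}\,\Xi\supseteq\mathcal F:=\{f\in\mathbb R^M:\|f\|_\infty\le1/4,\ \|f\|_2^2\le d\}.$$

Let $\mu$ be uniform on $[M]$ and let $\mathcal G=\{(1+\chi)/2:\chi\in\Xi\}$. Every group has mass at least $1/4$. We will use $M\le d/\varepsilon^6$, so we can take $d=\Theta(d_G)$ with $\log_2|\mathcal G|\le d_G$.

Suppose $\ell_\pm=(\ell_0\pm\ell_1)/3\in\mathcal L_{\rm BV}$, and write $f\in\mathcal F$ as a convex combination $\sum_\chi\lambda_\chi\chi$. Give weight $\lambda_\chi/2$ to each of $(\ell_+,(1+\chi)/2)$ and $(\ell_-,(1-\chi)/2)$. This coalition has loss $(\ell_0+f(x)\ell_1)/6$. Consequently:

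> $(\ast)$ An $\varepsilon$-coalition panpredictor has regret at most $6\varepsilon$ for the loss $\ell_0(a,y)+f(x)\ell_1(a,y)$, for every $f\in\mathcal F$.

### 5.2 Randomized Predictors

**Theorem 5.2.** *Randomized coalition panprediction needs $\Omega(d_G/\varepsilon^4)$ samples, even with two losses and two constant hypotheses.*

*Proof.* Let $z:\hat{\mathcal Y}\to\{0,1\}$ be monotone and onto. Let $\mathcal H$ contain one constant hypothesis for each value of $z$. Take $\ell_0=z(a)(1/2-y)$, $\ell_1=z(a)$, $b=100\varepsilon$ and $M=\lfloor d/b^2\rfloor$. Draw $\theta\in\{\pm1\}^M$ uniformly and set $\eta=1/2+2b\theta$.

For every sign vector $\sigma$, we have $f=b\sigma\in\mathcal F$. Under this loss, playing $z=1$ at $x$ costs $b(\sigma_x-2\theta_x)$ in expectation, and playing $z=0$ costs nothing. Break ties toward $z=0$, and let $\pi_\pm(x)$ be the probability of playing $z=1$ when $\sigma_x=\pm1$. The regrets, divided by $b$, include the following.

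| $\sigma$ | Benchmark | Regret$/b$ |
|---|---|---|
| $+\mathbf 1$ | $z=0$ | $\mathbb E_x[\pi_+(1-2\theta)]$ |
| $-\mathbf 1$ | $z=1$ | $\mathbb E_x[(1-\pi_-)(1+2\theta)]$ |
| $\theta$ | average of the two | $\frac12\mathbb E_x[\theta-(1+\theta)\pi_++(1-\theta)\pi_-]$ |

The first two plus twice the third equal $1+3\mathbb E_x[\theta\psi]$, where $\psi=1-\pi_+-\pi_-\in[-1,1]$. By $(\ast)$, success makes this at most $24\varepsilon/b<1/4$. Success therefore requires $|\mathbb E_x[\theta\psi]|\ge1/4$.

Given a sample of size $n$ and the learner's coins, $\psi$ is fixed and the $\theta_x$ are independent, with some means $\hat\theta_x$. Each observation of $x$ reveals at most $\mathrm{KL}(\mathrm{Ber}(\frac12+2b)\,\|\,\mathrm{Ber}(\frac12))\le16b^2$ nats about $\theta_x$. Pinsker's inequality gives $\mathbb E\hat\theta_x^2\le32b^2n/M$, so
$$\mathbb E\big|\mathbb E_x[\theta\psi]\big|\le\sqrt{32b^2n/M}+M^{-1/2}.$$
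If $n$ is at most a small constant times $M/b^2$, this is at most $1/12$. By Markov's inequality, the learner then succeeds with probability at most $1/3$. ∎

The proof uses only that the action at $x$ depends on the coalition through $\ell_c(x,\cdot,\cdot)$. The bound therefore also holds for richer forecasts, under any post-processing with this property.

### 5.3 Deterministic Predictors Must Overfit

Give each $x\in[M]$ a fixed label $y_x$, chosen by an independent fair coin. Let $S$ be the set of training points, and define
$$\mathrm{Fit}(p)=\max_{v\in\mathbb R}\Big|\sum_{x\in S}(y_x-\tfrac12)\mathbf 1[p(x)>v]\Big|\le n/2.$$

**Theorem 5.3.** *There is an instance with $M=\Theta(K_\varepsilon d_G/\varepsilon^5)$ and two constant hypotheses such that every learner with $n\le M/4$ samples and deterministic output $p$ satisfies*
$$\Pr\big[p\text{ is an }\varepsilon\text{-coalition panpredictor and }\mathrm{Fit}(p)\le\varepsilon M/4\big]\le0.01.$$
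*In particular, a successful learner needs $n>\varepsilon M/2=\Omega(K_\varepsilon d_G/\varepsilon^4)$ samples.*

Thus a learner with the optimal sample size $n=\tilde O(\varepsilon M)$ must have $\mathrm{Fit}(p)=\tilde\Omega(n)$ with constant probability, although the labels are pure noise.

*Proof.* Let $J=\min\{K-1,\lfloor1/(4000\varepsilon)\rfloor\}$ and $M=\lfloor c_0dJ/\varepsilon^5\rfloor$ for a small constant $c_0$. Choose a surjection $\iota:\hat{\mathcal Y}\to\{0,\dots,J\}$ that runs upward through the even levels and then downward through the odd levels. Put $z=\iota/J$, and let $\mathcal H$ contain constants with $z=0$ and $z=1$.

For breakpoints $v_1,\dots,v_J\in[0,1]$, define
$$\ell_0(a,y)=\frac1J\sum_{j\le\iota(a)}(v_j-y),\qquad\ell_1(a,y)=\mathbf 1[\iota(a)\text{ is odd}].$$
Their variations are at most $2$ and $1$, so $(\ast)$ applies. Under the forecast $p(x)$, moving from level $j-1$ to level $j$ changes the loss by
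$$\frac{v_j-p(x)}{J}+(-1)^{j+1}f(x).\tag{8}$$

Condition on the sample and on $p$, and suppose $\mathrm{Fit}(p)\le\varepsilon M/4$. In each case below, we choose one function $\psi:[M]\to[0,1]$ without looking at labels outside $S$. On $S$, it will be an average of indicators $\mathbf 1[p>v]$ or the complement of one. With probability at least $0.99$,
$$\big|\mathbb E_x[\psi(x)(\tfrac12-y_x)]\big|\le\varepsilon.\tag{9}$$
Indeed, $S$ contributes at most $2\,\mathrm{Fit}(p)/M\le\varepsilon/2$. The other points contribute more than $\varepsilon/2$ with probability at most $2e^{-\varepsilon^2M/2}$. We show that (9) contradicts $(\ast)$.

*Case 1: the forecasts are spread out.* Choose $t\in(28\varepsilon,29\varepsilon)$ so that neither of $1/2\pm t$ is a value of $p$. Suppose $p>1/2+t$ on more than a quarter of the points. Take $f=0$, all $v_j=1/2+t$, and $\psi=\mathbf 1[p>1/2+t]$. The best response has $z=\psi$, so its regret to $z=0$ exceeds $t/4-\varepsilon>6\varepsilon$.

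If instead $p<1/2-t$ on more than a quarter of the points, use $v_j=1/2-t$, $\psi=\mathbf 1[p<1/2-t]$ and the benchmark $z=1$.

*Case 2: the forecasts are concentrated.* Otherwise, at least $M/4$ points outside $S$ have $|p-1/2|\le29\varepsilon$. Set
$$w=60\varepsilon/J,\qquad\alpha=250J\varepsilon\le1/16,\qquad\omega=4\alpha w=60000\,\varepsilon^2\le w/4.$$
Let $v_j=1/2-30\varepsilon+(j-\zeta)w$. If $\zeta$ is uniform on $[0,1]$, each of these points is at distance less than $\omega$ from a breakpoint with probability at least $\omega/w=4\alpha$. We can therefore fix $\zeta$ so that no value of $p$ is a breakpoint, and some set $N\subseteq[M]\setminus S$ of size $\lceil\alpha M\rceil$ has this property. For $x\in N$, let $j(x)$ index the nearby breakpoint.

Let $f=0$ outside $N$ and $|f|=\omega/J$ on $N$. Whatever its signs,
$$\|f\|_2^2\le2\alpha M\omega^2/J^2=O(M\varepsilon^5/J)\le d$$
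for small enough $c_0$, so $f\in\mathcal F$.

For $x\in N$, the increment (8) is negative when $j<j(x)$ and positive when $j>j(x)$. At $j=j(x)$, its sign is determined by that of $f(x)$. Choose the signs of $f$ so that the best level is $j(x)$ if $y_x=0$ and $j(x)-1$ if $y_x=1$.

Define $\psi=(j(x)-\frac12)/J$ on $N$ and $\psi=\frac1J\sum_j\mathbf 1[p>v_j]$ elsewhere. This does not depend on the signs of $f$. The best response has
$$z=\psi(x)+\frac{1/2-y_x}{J}\,\mathbf 1[x\in N].$$
Its loss at $x$ is at least $z(\frac12-y_x)-45\varepsilon$, since $|v_j-\frac12|\le30\varepsilon$ and $|f|\le15\varepsilon$. By (9), its risk is at least $\alpha/(4J)-46\varepsilon>6\varepsilon$. The benchmark $z=0$ has risk zero, contradicting $(\ast)$. ∎

Theorems 4.2, 4.3, 5.2 and 5.3, together with the agnostic learning bound, prove Theorem 1.1.

## 6 Discussion

One forecast can serve all coalitions, but at a polynomially higher cost than serving their members separately. Several questions remain open.

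- Our hard instances use large coalitions and $d_G=\Omega(\log(1/\varepsilon))$. What are the rates for coalitions of bounded size, or for groups of constant dimension?
- The factor $K_\varepsilon$ in Theorem 5.3 uses losses that are not monotone in the action. Does it persist for convex or proper losses?
- Our algorithms enumerate exponentially many tests, and Algorithm 2 fixes a seed for every context. Can an oracle-efficient learner with a succinct output attain the same rates?

## References

[1] S. Balakrishnan, N. Haghtalab, D. Hsu, B. Lee, E. Zhao. Panprediction: Optimal predictions for any downstream task and loss. arXiv:2510.27638.

[2] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

[3] J. Lu, G. Noarov, A. Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305.

[4] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.

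[5] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. arXiv:2210.08649.

[6] P. Okoroafor, R. Kleinberg, M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205.

[7] C. Dwork, D. Lee, H. Lin, P. Tankala. From pseudorandomness to multi-group fairness and back. arXiv:2301.08837.

[8] C. Dwork, C. Hays, N. Immorlica, J. Perdomo, P. Tankala. From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. 2024.

[9] L. Hu, I. Livni-Navon, O. Reingold, C. Yang. Omnipredictors for constrained optimization. arXiv:2209.07463.

[10] I. Globus-Harris, V. Gupta, C. Jung, M. Kearns, J. Morgenstern, A. Roth. Multicalibrated regression for downstream fairness. arXiv:2209.07312.

[11] J. Tang, J. Wu, Z. S. Wu, J. Zhang. Dimension-free decision calibration for nonlinear loss functions. arXiv:2504.15615.

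[12] J. Hartline, Y. Wu, Y. Yang. Smooth calibration and decision making. 2025.

[13] P. Gopalan, K. Stavropoulos, K. Talwar, P. Tankala. The importance of being smoothly calibrated. arXiv:2603.16015.

[14] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[16] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab., 1987.

[17] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math., 2003.

[18] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. Adv. Math., 2005.

[19] V. Feldman. Does learning require memorization? A short tale about a long tail. STOC 2020.

[20] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* 1999.

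## A Deferred Proofs from Section 3

*Proof of Lemma 3.4.* Level $0$ is valid because $|U_x|\le1$ on $[0,1]$.

Replace each group $g$ in the coalition by its representative $g'\in\mathcal G'$. The loss at $x$ changes by at most $\mathbb E_c|g(x)-g'(x)|$, whose $\mu$-mean is at most $\varepsilon^4$. By Markov's inequality, the change exceeds $\tau_m/2$ on a set of mass at most $4\varepsilon$.

Fix $i\ge1$. Draw $k$ independent tuples $(g_j,A_j,\sigma_j,y_j)$ from Lemma 3.1 for the modified coalition, and replace the expectation there by the empirical average. Once $x$, the sign and the label are fixed, the events $\{g(x)=1,\ a\in A\}$ are nested as $a$ increases. By the VC inequality, the empirical frequencies along such a chain deviate by more than $t$ with probability at most $8(k+1)e^{-kt^2/32}$.

Apply this to the four chains with $t=\tau_i/24$ and $k=O(\tau_i^{-2}\log(1/\varepsilon))$. For each $x$, the empirical loss is then within $\tau_i/2$ for all $a,y$, except with probability $\varepsilon/m$. Some draw therefore fails on $\mu$-mass at most $\varepsilon/m$. Let $\mathcal E$ be the union of the exceptional sets, which has mass at most $5\varepsilon$. Taking infima over $a$ and extending by (1) both preserve uniform approximation.

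It remains to count the approximants. Sort the tuples so that $A_1\supseteq\dots\supseteq A_k$. Each action belongs to a prefix of these sets, so on $[0,1]$ the empirical value function is
$$V_x(z)=\min_{l\in\mathcal I}\frac6k\sum_{j\le l}\sigma_jg_j(x)\big(zy_j+(1-z)(1-y_j)\big)$$
for a nonempty $\mathcal I\subseteq\{0,\dots,k\}$ with $|\mathcal I|\le K$. Let $\mathcal V_i$ consist of all such functions, extended by (1). They are admissible, and there are at most $2^{k+1}(4|\mathcal G'|)^k$ of them. ∎

*Proof of Lemma 3.6.* For $0<t\le\varepsilon$, each $u\in B(V,\tau,z)$ satisfies
$$\frac{V(z+t)-V(z)-2\tau}{t}\le u\le\frac{V(z)-V(z-t)+2\tau}{t}.$$
Hence $W\le\nu([Z-t,Z+t])+4\tau/t$. For $w\ge8\tau/\varepsilon$, choose $t=8\tau/w$. Then $W>w$ implies $\nu([Z-t,Z+t])>w/2$.

The density of $Z$ is at most $\varepsilon^{-1}e^{-|z-\bar q|/\varepsilon}$. By Fubini and Lemma 3.5, $\mathbb E\,\nu([Z-t,Z+t])\le(4et/\varepsilon)\,\mathsf CV(q)$. Markov's inequality gives
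$$\Pr(W>w)\le\frac{64e\,\tau\,\mathsf CV(q)}{\varepsilon w^2}.\tag{10}$$
Integrating $2w\Pr(W>w)$ over $[0,12]$, with the trivial bound below $8\tau/\varepsilon$, proves the second moment estimate.

If $K<\infty$, then $W>w$ also requires $Z$ to lie within $t$ of a kink. This has probability at most $16(K+1)\tau/(\varepsilon w)$. Together with (10), this gives $\Pr(W>w)=O(K_\varepsilon\tau/(\varepsilon w))$ for all $w\ge\max\{\varepsilon,8\tau/\varepsilon\}$. Integrating proves the first moment estimate. ∎

## B Deferred Proofs from Section 4

*Proof of Lemma 4.1.*

*Covers.* For a class of VC dimension $d$, draw $O(\alpha^{-1}(d\log(1/\alpha)+\log(8/\delta)))$ points and keep one function for each labeling that the class induces. The $\alpha$-net theorem [20], applied to symmetric differences, shows that this is an $\alpha$-cover with probability $1-\delta/8$. Sauer's lemma bounds its log-size by $\lesssim d$. Apply this to $\mathcal G$ with $\alpha=\varepsilon^4$ and to $\mathcal B$ with $\alpha=\varepsilon$.

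*Intervals.* If $n_x\le L$, then $I_x=[0,1]$. Otherwise, conditionally on the counts, Hoeffding's inequality gives $\eta(x)\in I_x$ except with probability $2e^{-4L}$. The second inequality in (3) is trivial if $n\mu_x\le8L$. Otherwise it follows from $n_x\ge n\mu_x/2$, which fails with probability at most $e^{-L}$. Each union bound involves at most $n$ points, so the total failure probability is at most $3ne^{-L}$.

*Tests.* The choice of $q_t$ ensures $(\eta(x)-q_t(x))F_t(x,q_t(x))\le0$. Thus $\sum_fw_f$ is a nonnegative supermartingale. It starts at most $(m+1)e^{-L}\le\delta/20$, so it ends at most $1$ with probability $1-\delta/20$.

On this event, the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ shows that every test with $\Lambda_f\le n/4$ satisfies
$$\sum_t(y_t-q_t(x_t))f(x_t,q_t(x_t))\le2\sqrt{n\Lambda_f}.$$
By Azuma's inequality, the sum of conditional means exceeds the left side by more than $\sqrt{2n\Lambda_f}$ with probability at most $e^{-\Lambda_f}$. After a union bound costing another $\delta/20$,
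$$\mathbb E[r\,f(x,q)]\le4\sqrt{\Lambda_f/n}\quad\text{for all tests }f,\tag{11}$$
since the case $\Lambda_f>n/4$ is trivial. The failure probabilities sum to less than $\delta/2$.

*Conclusion.* The second bound in (4) follows from (11) and the cover $\mathcal B'$. For the first, fix a coalition and let $f_i$ be the test formed from its approximants $V^i,V^{i-1}$. Outside $\mathcal E$, Lemma 3.5 shows that the clipping is inactive. Also $|\mathsf SV_x^0|\le6e^{-L}$. Hence, outside $\mathcal E$,
$$\Big|\mathsf SU_x-\sum_{i=1}^m\frac{3\tau_i}{\varepsilon}f_i(x,\cdot)\Big|\le\frac{\tau_m}{\varepsilon}+6e^{-L}\lesssim\varepsilon.$$
On $\mathcal E$, the left side is at most $6+12m$. Therefore (11) gives
$$\mathbb E[r\,\mathsf SU_x(q)]\lesssim\varepsilon+\sum_{i=1}^m\frac{\tau_i}{\varepsilon}\sqrt{\frac{d_G}{\tau_i^2n}}\lesssim\varepsilon.\qquad∎$$

## C Deferred Proofs from Section 5

*Proof of Lemma 5.1.* Call $\chi$ *balanced* if $|\sum_x\chi_x|\le M/2$. Fix $f\in\mathcal F$ and a nonzero $w\in\mathbb R^M$. Let $A$ be the set of balanced $\chi$ with $\langle w,\chi\rangle\ge\langle w,f\rangle$.

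Let $P_f$ be the product distribution on $\{\pm1\}^M$ with mean $f$, and put $X=\langle w,\chi-f\rangle$. Since $|f_x|\le1/4$, each $\chi_x-f_x$ has fourth moment at most three times its squared variance. Hence $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality and $\mathbb EX=0$ give
$$\|X\|_2/\sqrt3\le\mathbb E|X|=2\,\mathbb EX_+\le2\|X\|_2\sqrt{P_f(X>0)},$$
so $P_f(X>0)\ge1/12$. By Chebyshev's inequality, $\chi$ is unbalanced with probability at most $16/M\le1/24$. Thus $P_f(A)\ge1/24$.

For the uniform distribution $P_0$, Cauchy–Schwarz now gives
$$P_0(A)\ge\frac{P_f(A)^2}{\prod_x(1+f_x^2)}\ge\frac{e^{-d}}{576}.$$
Halfspaces cut out only $2^{O(M^2)}$ subsets of the cube. With positive probability, $O(M^2e^d)$ uniform points therefore hit every such $A$. Discard the unbalanced points and add the negatives of the rest to obtain $\Xi$. No hyperplane strictly separates any $f\in\mathcal F$ from $\Xi$, so $\mathcal F\subseteq\mathrm{conv}\,\Xi$. ∎
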